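\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CTR}{\mathit{CTR}_A(T)}
\newcommand{\hCTR}{\widehat{\mathit{CTR}}_A(T)}

\title{Simplifying the analysis of bootstrapped replay\\ via a binomial representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommendation policy is usually evaluated on logged data before it is deployed. Bootstrapped Replay on Expanded Data (BRED), due to Nicol, Mary and Preux, estimates both its click rate and the variability of that rate. Their main theorem says that, for a fixed policy and $T$ records, the second estimate has error $O(1/T)$. It assumes an asymptotic expansion and rests on higher-order bootstrap theory. We give a short direct proof from one identity for ratios and the normal approximation of the binomial law. The proof covers confidence regions, quantiles, standard errors and biases, needs no expansion hypothesis, and shows that $T$ resamples suffice. We also give examples showing that the original statement cannot be taken literally for arbitrary functionals, nor as a claim of exact unbiasedness.
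\end{abstract}

\section{Introduction}

Trying a new recommender system on live traffic is costly. One would like to know from past interactions how many clicks it will collect, and how much this number may fluctuate. The BRED method of \citet{nicol} answers both questions by replaying the system on resamples of a log of $T$ interactions. Its guarantee, Theorem~2 of that paper, is that for a fixed policy the click rate is estimated without bias, and a measure of its variability is estimated to within $O(1/T)$.

This paper proves the guarantee without bootstrap theory. With a fixed policy and binary rewards, a run of BRED depends on the log through two numbers only. It is a binomial experiment whose relative size and success probability are within $O(1/\sqrt T)$ of those of the online experiment. The two spreads therefore agree up to a factor $1+O(1/\sqrt T)$. Since they are of order $1/\sqrt T$, they differ by $O(1/T)$.

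The original statement is informal, and two of its literal readings are false. First, ``no bias'' holds exactly for deterministic policies but only asymptotically for randomized ones. We prove both assertions. Second, the measure of variability cannot be a completely arbitrary functional. We prove the bound unconditionally for the four measures that the original paper names, including the confidence regions on which it focuses. For other functionals we obtain it when the expansion holds uniformly. The remarks after the proof give this extension and the counterexamples.

\section{Background and notations}

\subsection{Contextual bandits}

At each round a context $x$ and a reward vector $\vec r\in\{0,1\}^K$ are drawn from a distribution $\D$, independently of the past. The player sees $x$, chooses one of $K$ actions $a$, and receives $\vec r[a]$. The algorithm $A$ plays a \emph{fixed policy} if it chooses $a$ with a probability $\pi(a\mid x)$ that does not depend on the history. Its rewards are then independent Bernoulli variables, whose mean we denote by $g$.

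The log $S=(x_t,a_t,r_t)_{t\le T}$ consists of $T$ independent rounds in which the action was chosen uniformly at random.

\subsection{Evaluation}\label{sec:eval}

Let $\CTR$ be the law of the average reward of $A$ over $T$ online rounds. The goal is to estimate its mean $g$ and a quality measure $\xi(\CTR)$. \citet[Section~2.2]{nicol} name four such measures. For the law of a variable $Y$ and a fixed level $u\in(0,1)$, we define them as follows:
\begin{itemize}
\item the \emph{confidence region} around the mean, given by its radius, the $u$-quantile of $|Y-\E Y|$;
\item the \emph{quantile}, that is the $u$-quantile of $Y-\E Y$ (two of these give an equal-tailed region);
\item the \emph{standard error} $\|Y-\E Y\|_2$;
\item the \emph{bias} $\E Y-p$, where $p$ is the click rate of the population being sampled ($g$ online, and $\hat p$ of Section~\ref{sec:bin} for the resamples).
\end{itemize}
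The $u$-quantile of $V$ is the least $y$ with $\Pb(V\le y)\ge u$. We write $\|V\|_j=(\E|V|^j)^{1/j}$, $\sigma_p=\sqrt{p(1-p)}$ and $\sigma=\sigma_g$, and $\Phi$ for the standard normal distribution function. We set $0/0=0$.

\section{The expansion issue with the existing analysis}

The replay method \citep{langford,li} shows each logged context to $A$. It accepts the record if $A$ chooses the logged action, and returns the average accepted reward. About one record in $K$ is accepted. To compensate, a run of BRED applies replay to $KT$ records drawn from $S$ with replacement. We call the run \emph{empty} if it accepts nothing. BRED performs $B$ independent runs, with results $\hat g^{(1)},\dots,\hat g^{(B)}$, and returns their mean $\hat g$ and their empirical law $\hCTR$. The optional jittering of contexts plays no part in the original proof and is switched off here.

\citet{nicol} assume that
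\begin{equation}\label{eq:exp}
\xi(\CTR)=z+\frac{p_1}{\sqrt T}+\dots+\frac{p_\alpha}{T^{\alpha/2}}+o(T^{-\alpha/2}),
\end{equation}
where $z$ does not depend on $\D$ and the $p_i$ are polynomials in the moments. They conclude that $\xi(\hCTR)-\xi(\CTR)=O(1/T)$ with high probability, for $B$ and $T$ large. Their argument applies Chernoff bounds moment by moment to transfer \eqref{eq:exp} to the bootstrap law. It then invokes an adaptation of Theorem~3 of \citet{kleiner}, in which the transferred expansion is a hypothesis. The transfer is the delicate step, and we avoid it by estimating both laws directly.

The ingredients we use are classical. Bounding the bootstrap error by the Berry--Esseen inequality, and the obstruction caused by lattice data, go back to \citet{singh}. That replay accepts a fair sample is due to \citet{li}, and conditioning on a random sample size is an old device \citep{robbins}. Our first step is the usual linearization of a ratio; see \citet{novak} for ratios of sums and \citet[Theorem~2.1]{agapiou} for the $O(1/T)$ bias of self-normalized importance sampling. \citet{schlegel} note that resampling from a log inherits this bias. Replay methods are also the subject of the thesis of \citet{thesis}, of which we have seen only a summary. Our contribution is to combine these tools into a short and complete analysis of BRED.

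\section{Bootstrapped replay as a binomial experiment}\label{sec:bin}

Let $L(n,q,p)$ be the law of $G/N$, where $N\sim\mathrm{Bin}(n,q)$ and, given $N$, $G\sim\mathrm{Bin}(N,p)$. This is the observed click rate when each of $n$ records is accepted with probability $q$ and each accepted record is a click with probability $p$.

Whenever record $t$ is drawn, it is accepted with probability $w_t=\pi(a_t\mid x_t)$. Put
\[
\hat q=\frac1T\sum_{t=1}^T w_t,\qquad \hat p=\frac{\sum_t w_tr_t}{\sum_t w_t}.
\]
Given $S$, the draws are independent, each is accepted with probability $\hat q$, and an accepted draw is a click with probability $\hat p$. Hence
\begin{equation}\label{eq:rep}
\CTR=L(T,1,g),\qquad\text{and given $S$ the $\hat g^{(b)}$ are i.i.d.\ with law } L(KT,\hat q,\hat p).
\end{equation}
Since the logged actions are uniform, $\E w_t=1/K$ and $\E w_tr_t=g/K$.

\section{Theoretical analysis}

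We first recall the only outside result that we need, the Berry--Esseen inequality for coin tossing \citep[Section~XVI.5]{feller}.

\begin{theorem}\label{thm:be}
If $G\sim\mathrm{Bin}(k,p)$ with $k\ge1$ and $0<p<1$, then for every real $y$,
\[
\Bigl|\Pb\Bigl(\frac{G-kp}{\sigma_p\sqrt k}\le y\Bigr)-\Phi(y)\Bigr|\le\frac{3}{\sigma_p\sqrt k}.
\]
Taking left limits, the same bound holds for the event with strict inequality.
\end{theorem}

We can now state the guarantee for BRED.

\begin{theorem}\label{thm:main}
Let $A$ play a fixed policy, deterministic or randomized.
\begin{enumerate}
\item[(a)] For every $B$, $\E\hat g=g+O(1/T)$. If the policy is deterministic, the expectation of $\hat g$ given that no run is empty is exactly $g$.
\item[(b)] Let $\xi$ be any of the four measures of Section~\ref{sec:eval}, and let $\delta\in(0,1)$. There are $C$ and $T_0$, depending only on $K,g,u,\delta$, such that for all $T\ge T_0$ and $B\ge T$, with probability at least $1-\delta$,
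\[
\bigl|\xi(\CTR)-\xi(\hCTR)\bigr|\le \frac CT.
\]
\end{enumerate}
\end{theorem}

In outline, an identity for ratios controls the bias and shows that the two laws in \eqref{eq:rep} have nearly the same expected sample size and click rate. We then show that on every such law, and on $B$ samples from it, $\xi=c\sigma/\sqrt T+O(1/T)$ with the same constant $c$. Subtracting gives the theorem.

\begin{proof}
\emph{Step 1: ratios.} Let $(W_i,R_i)_{i\le n}$ be i.i.d.\ in $[0,1]^2$, with $n\ge T$, $\E W_i=q\ge1/(2K)$ and $\E W_iR_i=qp$. Put
\[
X=\frac{\sum W_iR_i}{\sum W_i},\qquad U=\frac1{nq}\sum W_i(R_i-p),\qquad V=1-\frac1{nq}\sum W_i .
\]
Then
\[
X-p=U+V(X-p),
\]
even when $\sum W_i=0$. Both $U$ and $V$ are averages of $n$ independent centered variables bounded by $2K$, so their fourth moments are at most $3(2K)^4/n^2$. As $|X-p|\le1$, the identity gives $\|X-p\|_4\le\|U\|_4+\|V\|_4$. By Cauchy--Schwarz it also gives $\|X-p-U\|_2\le\|V\|_4\|X-p\|_4$. Since $\E U=0$, we obtain
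\begin{equation}\label{eq:ratio}
\|V\|_4+\|X-p\|_4=O(T^{-1/2}),\qquad |\E X-p|\le\|X-p-U\|_2=O(1/T).
\end{equation}
This applies to the log, with $(W_t,R_t)=(w_t,r_t)$, $p=g$, $X=\hat p$ and $V=1-K\hat q$. It also applies to $X\sim L(n,q,p)$, with independent Bernoulli variables $W_i$ and $R_i$ of means $q$ and $p$. In that case $\|U\|_2=\sigma_p/\sqrt{nq}$.

\emph{Step 2: proof of (a).} For the log, \eqref{eq:ratio} gives $\E\hat p=g+O(1/T)$ and $\Pb(\hat q<1/(2K))=O(1/T)$. For a run, it gives $\E[\hat g\mid S]=\hat p+O(1/T)$ whenever $\hat q\ge1/(2K)$. Hence $\E\hat g=g+O(1/T)$.

If the policy is deterministic, then $w_t\in\{0,1\}$ and $\E[r_t\mid w_t=1]=g$. Condition on all the $w_t$ and on the indices drawn. This fixes which draws are accepted, and every nonempty run averages rewards of conditional mean $g$. This proves (a).

\emph{Step 3: one run.} By \eqref{eq:ratio} for the log and Markov's inequality, there is $M=M(K,\delta)$ such that, with probability at least $1-\delta/2$, the triple $(n,q,p)=(KT,\hat q,\hat p)$ satisfies
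\begin{equation}\label{eq:near}
n\in\{T,KT\},\qquad \Bigl|\frac{nq}T-1\Bigr|\le\frac M{\sqrt T},\qquad |p-g|\le\frac M{\sqrt T}.
\end{equation}
The online triple $(T,1,g)$ satisfies \eqref{eq:near} too. From now on $T$ is large and all estimates are uniform over such triples. We assume $0<g<1$ until the last paragraph of the proof.

Let $X=G/N\sim L(n,q,p)$ and $Z=\sqrt T(X-p)/\sigma$. Since $\sigma_p/\sqrt{nq}=\sigma/\sqrt T+O(1/T)$, \eqref{eq:ratio} gives
\begin{equation}\label{eq:mom}
\E Z=O(T^{-1/2}),\qquad \E Z^2=1+O(T^{-1/2}),\qquad \E Z^4=O(1).
\end{equation}
It also shows that $\Delta=N/T-1=(1-V)nq/T-1$ has $\|\Delta\|_4=O(T^{-1/2})$. For bounded $y$ and $N\ge T/2$, Theorem~\ref{thm:be} gives
\[
\Pb(Z\le y\mid N)=\Phi\Bigl(y\,\frac{\sigma}{\sigma_p}\sqrt{1+\Delta}\Bigr)+O(T^{-1/2})=\Phi(y)+O(|\Delta|+T^{-1/2}).
\]
The final estimate is trivially true for $N<T/2$, because then $|\Delta|>1/2$. The same holds for $\Pb(Z<y\mid N)$. Averaging over $N$, we get for bounded $y$ (positive in the second formula)
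\begin{equation}\label{eq:cdf}
\Pb(Z\le y)=\Phi(y)+O(T^{-1/2}),\qquad \Pb(|Z|\le y)=2\Phi(y)-1+O(T^{-1/2}).
\end{equation}

\emph{Step 4: proof of (b).} Take $B\ge T$ independent copies of $Z$. The variables $Z$ and $Z^2$, and the indicators of any two prescribed events in \eqref{eq:cdf}, have variance $O(1)$. By Chebyshev's inequality, with probability at least $1-\delta/2$ their four empirical means are within $O(T^{-1/2})$ of their expectations, with a constant that does not depend on the two events. The next paragraph uses only these four means. It therefore applies both to the law of $Z$ and to its empirical law.

By \eqref{eq:mom}, the mean and the standard error are $c+O(T^{-1/2})$, with $c=0$ and $c=1$ respectively. For the quantile, let $c=\Phi^{-1}(u)$ and $y_\pm=c\pm\Lambda/\sqrt T$. Since $\Phi'(c)>0$, \eqref{eq:cdf} shows that for a large enough constant $\Lambda$ and all large $T$,
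\[
\Pb(Z\le y_-)<u<\Pb(Z\le y_+).
\]
So the $u$-quantile of $Z$ lies in $[y_-,y_+]$. For the radius, argue in the same way with $|Z|$ and $c=\Phi^{-1}((1+u)/2)$. Centering $Z$ moves either quantile by at most $|\E Z|=O(T^{-1/2})$.

Multiplying by $\sigma/\sqrt T$ and using \eqref{eq:rep}, we find that with probability at least $1-\delta$ both $\xi(\CTR)$ and $\xi(\hCTR)$ equal
\[
\frac{c\,\sigma}{\sqrt T}+O\Bigl(\frac1T\Bigr),
\]
which proves (b) for $0<g<1$.

Finally let $g\in\{0,1\}$, so that $\xi(\CTR)=0$. Under \eqref{eq:near} we have $\hat p=g$ almost surely, so $U=0$ in every run. By \eqref{eq:ratio} and Markov's inequality, $B^{-1}\sum_b(\hat g^{(b)}-g)^2=O(T^{-2})$ with conditional probability at least $1-\delta/2$. The bias and standard error of $\hCTR$ are then $O(1/T)$, and by Chebyshev's inequality so are its quantile and radius.
\end{proof}

Three remarks relate Theorem~\ref{thm:main} to the other possible readings of the original statement. None is needed for the proof above.

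\medskip
\textit{Remark 1 (other functionals).} Hypothesis \eqref{eq:exp} alone does not imply the conclusion. Let $\xi$ be $0$ on laws whose support is a point or an arithmetic progression, and $1$ on all other laws. Then $\xi(\CTR)=0$ for every $\D$ and $T$, so \eqref{eq:exp} holds. Take $K\ge2$, $0<g<1$ and the uniform policy, so that $\hat q=1/K$. With probability tending to one, $0<\hat p<1$. For large $B$ the support of $\hCTR$ is then, with high probability, the set of all fractions in $[0,1]$ with denominator at most $KT$. It begins $0,\frac1{KT},\frac1{KT-1}$, so the error equals $1$.

The conclusion does hold if the expansion is uniform. Suppose that, for each $M$,
\begin{equation}\label{eq:unif}
\xi(L(n,q,p))=z+\frac{p_1(p)}{\sqrt T}+O(1/T)\quad\text{uniformly under \eqref{eq:near}},
\end{equation}
with $p_1$ Lipschitz near $g$. Suppose also that $\xi$ is continuous at these laws as a function of their finitely many masses. Under \eqref{eq:near}, the values of $\xi$ on the two laws in \eqref{eq:rep} differ by $O(|\hat p-g|/\sqrt T+1/T)=O(1/T)$. By the law of large numbers, $\xi(\hCTR)\to\xi(L(KT,\hat q,\hat p))$ as $B\to\infty$. So the bound in (b) holds for $T$, and then $B$, large enough.

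\medskip
\textit{Remark 2 (centering and scale).} Our measures are centered and expressed in units of click rate. Centering is forced by \eqref{eq:exp}, since an uncentered quantile tends to $g$, which depends on $\D$.

\citet{nicol} also display a standardized form of $\hCTR$. For the four measures and $0<g<1$, their theorem asserts nothing more on that scale. The standardized mean and standard error are the constants $0$ and $1$, while the standardized quantile and radius never satisfy \eqref{eq:exp}. To see this, let $\xi_T$ be either one and put $d_T=\sigma\sqrt T\,\xi_T$. Then $d_T=\pm(k_T-Tg)$ for an integer $k_T$. Under \eqref{eq:exp}, $d_T-z\sigma\sqrt T$ would converge, so $d_{T+1}-d_T\to0$ and
\[
\operatorname{dist}((T+1)g,\mathbb Z)-\operatorname{dist}(Tg,\mathbb Z)\to0.
\]
But by the pigeonhole principle $\operatorname{dist}(Tg,\mathbb Z)\to0$ along a subsequence, and along it the difference tends to $\operatorname{dist}(g,\mathbb Z)>0$.

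Expectations of smooth functions of the standardized law escape this lattice effect. The supplementary material proves \eqref{eq:unif} for them, so for these the $O(1/T)$ rate holds on the standardized scale as well.

\medskip
\textit{Remark 3 (bias).} The rate in (a) is sharp for randomized policies. Let $K=2$, let action $1$ always pay $1$ and action $2$ always pay $0$, and let the policy choose action $1$ with probability $g=2/3$. If $F$ is the frequency of action $1$ in the log, then $\hat p=2F/(1+F)$. This function of $F$ has second derivative at most $-1/2$ on $[0,1]$, and $F$ has mean $1/2$ and variance $1/(4T)$. Hence $\E\hat g\le\E\hat p\le g-1/(16T)$ for all $T$ and $B$.

\section{Conclusion}

For a fixed policy, a run of BRED and an online run belong to the same family of binomial experiments. The $O(1/T)$ accuracy of BRED follows from the closeness of their parameters, with $T$ resamples and no expansion hypothesis. The proof also clarifies what the rate means. It is a relative error of $O(1/\sqrt T)$ on the width of a confidence region, whose center is still known only to within $O(1/\sqrt T)$.

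Like the original theorem, ours does not cover learning algorithms. Their acceptance probabilities change during a run, so \eqref{eq:rep} fails. Finding stability conditions under which a similar comparison survives is a natural direction for future work.

\appendix
\section*{Supplementary material}

We prove the last claim of Remark~2, which Theorem~\ref{thm:main} does not use. The method is Lindeberg's replacement. For sums of fixed length, expansions of this kind are classical \citep{hipp}.

Let $0<g<1$, let $f$ have bounded derivatives of orders $0$ to $6$, and let $\xi$ be the expectation of $f$ under the standardized law. Write $\Gamma$ for a standard normal variable and $\kappa(p)=(1-2p)/\sigma_p$. We show that \eqref{eq:unif} holds with
\[
z=\E f(\Gamma),\qquad p_1(p)=\tfrac16\,\kappa(p)\,\E f'''(\Gamma).
\]

Let $Z_k$ be a standardized $\mathrm{Bin}(k,p)$ variable and let $v\in[1/2,3]$. Replace the $k$ summands of $\sqrt v Z_k$, one at a time, by centered Gaussians of the same variance. By Taylor's formula, each replacement subtracts from the expectation of $f$ the amount
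\[
\tfrac16(v/k)^{3/2}\kappa(p)\,\E f'''(\Sigma)+O(k^{-2}),
\]
where $\Sigma$ is the sum of the other $k-1$ terms. The same replacements applied to $f'''$ cost $O(k^{-3/2})$ each, and adding the missing term costs $O(k^{-1/2})$. Thus $\E f'''(\Sigma)=\E f'''(\sqrt v\,\Gamma)+O(k^{-1/2})$. Summing,
\begin{equation}\label{eq:lind}
\E f(\sqrt v Z_k)=\E f(\sqrt v\,\Gamma)+\frac{v^{3/2}\kappa(p)}{6\sqrt k}\,\E f'''(\sqrt v\,\Gamma)+O(1/k).
\end{equation}

Now let $X\sim L(n,q,p)$ under \eqref{eq:near}. By \eqref{eq:mom}, its standard deviation is $\tau=\sigma/\sqrt T+O(1/T)$. Since $\E X-p=-p(1-q)^n$ is exponentially small, the variable $Y=(X-p)/\tau$ satisfies
\[
\xi(L(n,q,p))=\E f(Y)+O(1/T),\qquad \E Y^2=1+O(1/T),\qquad \E Y^4=O(1).
\]
The event $H=\{|\Delta|\le1/2\}$ fails with probability $O(T^{-2})$. On $H$ and given $N$, the variable $Y$ has the law of $\sqrt v Z_N$, where
\[
v=\frac{\sigma_p^2}{N\tau^2}=1+O(|\Delta|+T^{-1/2})
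\]
lies in $[1/2,3]$ for large $T$. Hence $\E[(v-1)^2;H]=O(1/T)$. By Cauchy--Schwarz, $\E[Y^2;H^c]=O(1/T)$, so $\E[v;H]=\E[Y^2;H]=1+O(1/T)$.

Average \eqref{eq:lind} over $H$ with $k=N$. By a second-order Taylor expansion at $v=1$, the first term contributes $z+O(1/T)$. The second term differs from its value at $(v,N)=(1,T)$ by $O(|\Delta|/\sqrt T+1/T)$, so it contributes $p_1(p)/\sqrt T+O(1/T)$. The remainder and the event $H^c$ contribute $O(1/T)$. This proves \eqref{eq:unif}. The function $p_1$ is Lipschitz near $g$, and $\xi$ is continuous in the masses at every law of positive variance, so Remark~1 applies. \qed

\end{document}
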